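\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Bootstrapped $L_p$-statistics for length-biased data]{An elementary proof of the bootstrap central limit theorem for the $L_p$-statistic in the length-biased model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Zamini's central limit theorem for the bootstrapped $L_p$ error of Jones's kernel density estimator for length-biased data. No strong approximation is used. The proof needs fewer assumptions, includes $p=1$, and gives the limit conditionally on the data as well.
\end{abstract}
\maketitle

\section{Introduction}
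Let $f_n$ be a kernel estimator, with bandwidth $h_n$, of a density $f$. Its global accuracy can be described by a weighted integral of $|f_n-f|^p$, $1\leq p<\infty$, and a test based on this integral requires its limit law.

For complete samples, Cs\"{o}rg\H{o} and Horv\'{a}th \cite{CH} showed that the limit is normal. They approximated the empirical process by a Gaussian one and then split the integral into large and small blocks. Horv\'{a}th \cite{H} treated multivariate densities with the help of a Poisson process. Lopuha\"{a} and Musta \cite{LM} extended the method of \cite{CH} to smooth monotone estimators. Bootstrap versions were studied by Mojirsheibani \cite{M}. For length-biased data, where a value is sampled with probability proportional to its size, Fakoor and Zamini \cite{FZ} found the limit law for the estimator of Jones \cite{Jo}, and Zamini \cite[Theorem 2.1]{Z} gave its bootstrap counterpart. The argument in \cite{Z}, the only earlier one that we know for this result, rests on the strong approximations of \cite{CHK,CM,KMT} and on a weighted law of the iterated logarithm \cite{Ja}. It takes the limit theorem for the Gaussian functional from \cite{FZ}.

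In this paper Zamini's theorem is proved without any of these results. We write the bootstrap error as a multiple of a sum of conditionally independent, centred functions, and multiply each summand by a standard normal variable. Each summand is essentially confined to an interval of length $O(h_n)$, and for this reason a Taylor expansion shows that the multipliers do not change the limit law. Given the sample and the resample, the new sum is exactly Gaussian, and its $L_p$ norm can be treated directly. The only tools are Taylor's formula, symmetrization, Doob's maximal inequality and Lyapunov's theorem.

Exchanging summands one at a time is the method of Lindeberg \cite{L}. Pouzo \cite{P} used it for bootstrapped quadratic forms. Gaussian approximation and normal multipliers for norms of high-dimensional sums appear in Chernozhukov, Chetverikov and Kato \cite{CCK} and in Giessing and Fan \cite{GF}. Our treatment of the Gaussian functional borrows two ideas from \cite{CH} and \cite[Section 3.1]{LM}: blocking, and the use of the symmetry of the normal law to discard a term of rank one.

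\section{Main results}
Let $F$ be a distribution function on $[0,\infty)$ with density $f$ and finite mean $\mu=v^{-1}$. The observations $Y_1,\ldots,Y_n$ are independent, with the length-biased distribution function
\[
G(t)=v\int_0^t yf(y)\,dy .
\]
Fix $T$ with $F(T)>0$ and $T<\tau=\sup\{x:G(x)<1\}<\infty$. Let $G_n$ be the empirical distribution function of the sample. The resample $Y_1^*,\ldots,Y_n^*$ is drawn independently from $G_n$, and its empirical distribution function is $G_{n,n}$. We write $h=h_n$, and $P^*$, $E^*$ for probability and expectation given $Y_1,\ldots,Y_n$. Jones's estimator is
\[
f_n(t)=\frac{1}{v_nh}\int K\Big(\frac{t-y}{h}\Big)y^{-1}\,dG_n(y),\qquad v_n=\int y^{-1}\,dG_n(y).
\]
The same formulas with $G_{n,n}$ in place of $G_n$ define $f_{n,n}$ and $v_{n,n}$. The bootstrap $L_p$-statistic is
\[
I_{n,n}(p)=\int_0^T|f_{n,n}(t)-f_n(t)|^p\,(tv_n)^{p/2}f_n(t)\,dt .
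\]

Let $N$ be standard normal, with distribution function $\Phi$, and put
\[
\kappa^2=\int K^2(x)\,dx,\qquad \rho(u)=\kappa^{-2}\int K(x)K(x+u)\,dx .
\]
If $(N,N_u)$ is a standard bivariate normal pair with correlation $\rho(u)$, the constant of Cs\"{o}rg\H{o} and Horv\'{a}th is $\sigma_1^2=\int_{\mathbb R}\Cov(|N|^p,|N_u|^p)\,du$. The centring and scaling constants are
\[
m(p)=\kappa^pE|N|^p\int_0^Tf^{\frac{p+2}{2}}(t)\,dt,\qquad
\sigma^2(p)=\sigma_1^2\kappa^{2p}\int_0^Tf^{p+2}(t)\,dt .
\]
Here $\sigma^2(p)>0$. Indeed, the Hermite expansion of the even function $|x|^p$ shows that the covariance above is nonnegative, and positive when $\rho(u)\neq0$. Replacing $f$ by $|f_n|$ gives $\hat m(p)$ and $\hat\sigma^2(p)$. (The absolute value matters only if $K$ takes negative values. The proof is the same with the powers of $f_n$ itself whenever they are defined.)

The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

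\medskip
\noindent\textbf{Assumptions}

\noindent$\mathbf{K}.$ The kernel $K$ has bounded variation, vanishes outside some interval $[-a,a]$, and has integral one.

\noindent$\mathbf{F}.$ The density $f$ is absolutely continuous on $(0,\tau)$, and almost everywhere on this interval $|f'(x)|\leq C\{xf(x)\}^{1/2}$ and $f(x)\leq Cx^3$.

\begin{theorem}\label{main}
Let $1\leq p<\infty$. Assume $\mathbf{K}$, $\mathbf{F}$ and
\begin{equation}\label{band}
h\to0,\qquad \frac{(\log n)^{6p}}{nh^4}\to0 .
\end{equation}
Then
\[
W_n:=\big(h\hat\sigma^2(p)\big)^{-1/2}\big\{(nh)^{p/2}I_{n,n}(p)-\hat m(p)\big\}\stackrel{D}{\longrightarrow}N(0,1).
\]
Moreover, $\sup_x|P^*(W_n\leq x)-\Phi(x)|\to0$ in probability.
\end{theorem}

This contains Theorem 2.1 of \cite{Z}. Conditions K(1)--K(4) of that paper imply $\mathbf K$, and its F(1) is $\mathbf F$. Its conditions $h\to0$ and $n^{-1/r}h^{-1}\to0$, where $r>4$, imply \eqref{band}, since they give $nh^4\geq n^{1-4/r}$ for large $n$. Its conditions C(1) and G(1) are not needed. The requirement $F(T)>0$ is implicit there, as otherwise $\sigma^2(p)=0$.

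\begin{proof}
We use three lemmas, which are proved in the Appendix. For $0\leq t\leq T$ set
\[
k_t(y)=\Big(\frac{\mu t}{h}\Big)^{1/2}y^{-1}K\Big(\frac{t-y}{h}\Big),\qquad \phi_n(t)=(\mu t)^{1/2}f_n(t),
\]
and
\begin{equation}\label{xi}
\xi_i(t)=n^{-1/2}\Big\{k_t(Y_i^*)-\frac{h^{1/2}\phi_n(t)}{Y_i^*}\Big\}.
\end{equation}
Under $P^*$ the functions $\xi_i$ are independent. The definitions of $f_n$ and $f_{n,n}$ give $E^*\xi_i(t)=0$ and
\[
S_n(t):=\sum_{i=1}^n\xi_i(t)=v_{n,n}(\mu t\,nh)^{1/2}\{f_{n,n}(t)-f_n(t)\}.
\]
Hence
\begin{equation}\label{identity}
(nh)^{p/2}I_{n,n}(p)=\Big(\frac{vv_n}{v_{n,n}^2}\Big)^{p/2}\int_0^T|S_n(t)|^pf_n(t)\,dt .
\end{equation}
This leads us to study $\Lambda_n(S_n)$, where
\[
\Lambda_n(x)=h^{-1/2}\Big\{\int_0^T|x(t)|^pf(t)\,dt-m(p)\Big\}.
\]
Call $\psi:\mathbb R\to\mathbb R$ a \emph{test function} if it is bounded and has three bounded continuous derivatives.

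Let $\gamma_1,\ldots,\gamma_n$ be independent standard normal variables, independent of both samples, and put
\[
\tilde S_n=\sum_{i=1}^n\gamma_i\xi_i=Z_n-h^{1/2}\zeta_n\phi_n,
\]
where
\[
Z_n(t)=n^{-1/2}\sum_{i=1}^n\gamma_ik_t(Y_i^*),\qquad \zeta_n=n^{-1/2}\sum_{i=1}^n\frac{\gamma_i}{Y_i^*}.
\]
Condition on both samples. Then $\phi_n$ is fixed, $\zeta_n$ is centred with variance $\int y^{-2}dG_{n,n}$, and $Z_n$ is a centred Gaussian process whose covariance $\int k_sk_t\,dG_{n,n}$ vanishes for $|s-t|>2ah$. By Lemma \ref{lln}, every subsequence has a further subsequence along which these conditional laws almost surely satisfy the hypotheses of Lemma \ref{gauss}. So, for a test function $\psi$, the expectation of $\psi(\Lambda_n(\tilde S_n))$ given both samples tends to $E\psi(\sigma(p)N)$ in probability. Being bounded, it converges in mean, and therefore so does $E^*\psi(\Lambda_n(\tilde S_n))$. Lemma \ref{swap} now gives
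\begin{equation}\label{limit}
E^*\psi(\Lambda_n(S_n))\longrightarrow E\psi(\sigma(p)N)\quad\text{in probability}.
\end{equation}
In particular $\Lambda_n(S_n)=O_p(1)$.

Lemma \ref{swap} also gives $\int_0^T|S_n|^p\,dt=O_p(1)$. Thus, by \eqref{identity} and Lemma \ref{lln},
\[
(nh)^{p/2}I_{n,n}(p)=\int_0^T|S_n|^pf\,dt+O_p(h).
\]
Since $|x|^{(p+2)/2}$ and $|x|^{p+2}$ are Lipschitz on bounded sets, Lemma \ref{lln} shows that $\hat m(p)-m(p)$ and $\hat\sigma^2(p)-\sigma^2(p)$ are $O_p(h)$ too. Consequently $W_n=\Lambda_n(S_n)/\sigma(p)+o_p(1)$, and \eqref{limit} yields $E^*\psi(W_n)\to E\psi(N)$ in probability for every test function.

Approximating the indicator of $(-\infty,x]$ from above and below by test functions, we get $P^*(W_n\leq x)\to\Phi(x)$ in probability. The convergence is uniform in $x$ because both sides are distribution functions and $\Phi$ is continuous. Taking expectations gives the unconditional statement.
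\end{proof}

\section*{Appendix}
The hypotheses of Theorem \ref{main} are in force throughout. By $\mathbf F$, the density of $G$ is at most $Cy^4$, so that
\begin{equation}\label{tail}
EY_1^{-4}<\infty,\qquad P\big(\min_{i\leq n}Y_i<n^{-1/4}\big)\leq nG(n^{-1/4})\to0 .
\end{equation}
We also record a standard inequality. If $U_1,\ldots,U_n$ are independent with common distribution function $H$ and empirical distribution function $H_n$, then
\begin{equation}\label{doob}
E\sup_x\Big|\int_{(-\infty,x]}g\,d(H_n-H)\Big|^2\leq\frac{16}{n}\int g^2\,dH .
\end{equation}
To see this, bound the left side, by symmetrization with independent random signs $e_i$, by $4n^{-2}E\sup_x|\sum_{i:U_i\leq x}e_ig(U_i)|^2$. Then condition on the $U_i$, put them in increasing order, and apply Doob's $L_2$ inequality to the partial sums.

\begin{lemma}\label{lln}
Let $H$ be $G_n$ or $G_{n,n}$. Then $\int y^{-j}d(H-G)=O_p(n^{-1/2})$ for $j=1,2$, and
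\begin{gather*}
\sup_{0\leq t\leq T}|f_n(t)-f(t)|=O_p(h),\\
\sup_{0\leq s,t\leq T}\Big|\int k_sk_t\,dH-\kappa^2f(t)\rho\Big(\frac{s-t}{h}\Big)\Big|=O_p(h).
\end{gather*}
\end{lemma}

\begin{proof}
For $j=1,2$ let $D_j(x)=\int_{(0,x]}y^{-j}d(H-G)$. Apply \eqref{doob} to the sample and, conditionally, to the resample. In view of \eqref{tail} we obtain $\sup|D_j|=O_p(n^{-1/2})$, which includes the first assertion.

Let $q_j(y)=y^{1-j}f(y)$ for $y>0$, and $q_j(y)=0$ for $y\leq0$. By $\mathbf F$, both functions tend to zero at the origin, $|q_1'(y)|\leq Cy^2$ and $|q_2'(y)|\leq Cy$. So they are Lipschitz on $(-\infty,\tau)$. Suppose that $\ell$ vanishes outside $[-a,a]$ and has variation at most $C$. Once $T+ah<\tau$, integration by parts gives, uniformly in $\ell$ and in $t\in[0,T]$,
\begin{align*}
\frac{\mu}{h}\int\ell\Big(\frac{t-y}{h}\Big)\frac{dH(y)}{y^{j}}
&=\int\ell(u)q_j(t-hu)\,du+\frac{\mu}{h}\int\ell\Big(\frac{t-y}{h}\Big)dD_j(y)\\
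&=q_j(t)\int\ell(u)\,du+O\big(h+h^{-1}\sup|D_j|\big).
\end{align*}
The error is $O_p(h)$, because $nh^4\to\infty$.

The choice $H=G_n$, $j=1$, $\ell=K$ gives $\mu v_nf_n(t)=f(t)+O_p(h)$. As $\mu v_n=1+O_p(n^{-1/2})$, the second assertion follows. The choice $j=2$, $\ell(u)=K(u)K(u+(s-t)/h)$ gives
\[
\int k_sk_t\,dH=(st)^{1/2}q_2(t)\,\kappa^2\rho\Big(\frac{s-t}{h}\Big)+O_p(h).
\]
Where the factor $\rho$ is not zero, $|(st)^{1/2}-t|\leq|s-t|\leq2ah$. Since $tq_2(t)=f(t)$, this proves the third assertion.
\end{proof}

\begin{lemma}\label{swap}
We have $\int_0^T|S_n|^p\,dt=O_p(1)$ and, for every test function $\psi$,
\[
E^*\psi(\Lambda_n(S_n))-E^*\psi(\Lambda_n(\tilde S_n))\longrightarrow0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
By \eqref{tail}, the law of large numbers and Lemma \ref{lln}, there is a constant $C$ such that, with probability tending to one,
\[
\min_{i\leq n}Y_i\geq n^{-1/4},\qquad \int y^{-3}dG_n+\sup_t|\phi_n(t)|+\sup_t\int k_t^2\,dG_n\leq C .
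\]
Fix such a sample. With $b_i=C(nh)^{-1/2}/Y_i^*$, we read from \eqref{xi} that
\begin{equation}\label{size}
\sup_t|\xi_i(t)|\leq b_i,\qquad\int_0^T|\xi_i(t)|\,dt\leq hb_i,\qquad\sum_{i=1}^nE^*\xi_i^2(t)\leq C .
\end{equation}
For large $n$ we have $b_i\leq C(nh^2)^{-1/4}\leq1$. For $|x|\leq1$ we have $e^x\leq1+x+x^2$ and $Ee^{xN}=e^{x^2/2}\leq1+x^2$. Therefore $E^*e^{\pm\xi_i(t)}$ and $E^*e^{\pm\gamma_i\xi_i(t)}$ are at most $1+E^*\xi_i^2(t)$. Multiplying over $i$ gives
\begin{equation}\label{exp}
E^*e^{|S_n(t)|}+E^*e^{|\tilde S_n(t)|}\leq C,\qquad0\leq t\leq T,
\end{equation}
and the first assertion follows.

Next we smooth $|x|^p$. Put
\[
\varepsilon=h^{1/2}(\log n)^{-p},\quad w_0(x)=\min(|x|,\log n)^p,\quad w(x)=Ew_0(x+\varepsilon N).
\]
The function $w_0$ has Lipschitz constant $L=p(\log n)^{p-1}$, and $L\varepsilon=ph^{1/2}/\log n$. Thus $|w-w_0|\leq L\varepsilon$. Placing one derivative on $w_0$ and the others on the normal density, we find
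\begin{equation}\label{deriv}
|w^{(j)}|\leq CL\varepsilon^{1-j}\leq Ch^{1/2}\varepsilon^{-j},\qquad j=1,2,3 .
\end{equation}
Also $0\leq|x|^p-w_0(x)\leq|x|^pI(|x|>\log n)\leq Cn^{-1/2}e^{|x|}$. Let $\Lambda_n^w$ be $\Lambda_n$ with $w(x(t))$ in place of $|x(t)|^p$. By \eqref{exp}, for $V=S_n$ and for $V=\tilde S_n$,
\[
E^*|\Lambda_n(V)-\Lambda_n^w(V)|\leq C/\log n+C(nh)^{-1/2}\longrightarrow0 .
\]
It is therefore enough to prove the second assertion for $\Lambda_n^w$.

Set $R_i=\sum_{l<i}\gamma_l\xi_l+\sum_{l>i}\xi_l$, $Q_i(\theta)=\Lambda_n^w(R_i+\theta\xi_i)$ and $\Psi_i=\psi\circ Q_i$. Then
\begin{equation}\label{tele}
\psi(\Lambda_n^w(S_n))-\psi(\Lambda_n^w(\tilde S_n))=\sum_{i=1}^n\{\Psi_i(1)-\Psi_i(\gamma_i)\}.
\end{equation}
By \eqref{size} and \eqref{deriv}, for $j=1,2,3$ and every real $\theta$,
\[
|Q_i^{(j)}(\theta)|=h^{-1/2}\Big|\int_0^Tw^{(j)}(R_i+\theta\xi_i)\,\xi_i^j\,f\,dt\Big|\leq Ch(b_i/\varepsilon)^j .
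\]
The chain rule gives
\[
|\Psi_i'''|\leq C\big(|Q_i'|^3+|Q_i'Q_i''|+|Q_i'''|\big)\leq Ch(b_i/\varepsilon)^3 .
\]
Expand the $i$th term of \eqref{tele} about $\theta=0$. The linear term $(1-\gamma_i)\Psi_i'(0)$ has $P^*$-mean zero, because it is linear in $\xi_i$, which is centred and independent of $(R_i,\gamma_i)$. The quadratic term $\frac12(1-\gamma_i^2)\Psi_i''(0)$ has $P^*$-mean zero, because $\gamma_i$ is independent of $(R_i,\xi_i)$. The remainder is at most $C(1+|\gamma_i|^3)h(b_i/\varepsilon)^3$ in absolute value. So the $P^*$-mean of \eqref{tele} is at most
\[
Cnh\varepsilon^{-3}(nh)^{-3/2}\int y^{-3}dG_n\leq\frac{C(\log n)^{3p}}{(nh^4)^{1/2}}
\]
in absolute value, and this tends to zero by \eqref{band}.
\end{proof}

\begin{lemma}\label{gauss}
Let $Z_n$ be measurable centred Gaussian processes on $[0,T]$ whose covariances $c_n(s,t)$ vanish for $|s-t|>2ah$ and satisfy
\begin{equation}\label{cov}
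\sup_{s,t}\Big|c_n(s,t)-\kappa^2f(t)\rho\Big(\frac{s-t}{h}\Big)\Big|=o(h^{1/2}).
\end{equation}
Let $\phi_n$ be nonrandom, uniformly bounded measurable functions, and let $\zeta_n=O_p(1)$ be random variables, which may depend on $Z_n$. Then
\[
\Lambda_n(Z_n-h^{1/2}\zeta_n\phi_n)\stackrel{D}{\longrightarrow}N(0,\sigma^2(p)).
\]
\end{lemma}

\begin{proof}
Every moment of $Z_n(t)$ is bounded uniformly in $t$ and in large $n$. The restrictions of $Z_n$ to sets more than $2ah$ apart are independent. We first treat $\Lambda_n(Z_n)$.

\emph{Mean.} Let $\lambda_n(t)=c_n(t,t)^{1/2}$ and $\lambda(t)=\kappa f^{1/2}(t)$. These are bounded and $f\leq C\lambda$. Hence, uniformly in $t$,
\[
|\lambda_n^p-\lambda^p|f\leq C|\lambda_n-\lambda|\lambda\leq C|\lambda_n^2-\lambda^2|=o(h^{1/2}).
\]
Since $E|Z_n(t)|^p=\lambda_n^p(t)E|N|^p$, we get $E\Lambda_n(Z_n)\to0$.

\emph{Variance.} The substitution $s=t+hu$ shows that $\Var\Lambda_n(Z_n)$ equals
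\[
\int_0^T\!\int_{-2a}^{2a}\Cov\big(|Z_n(t)|^p,|Z_n(t+hu)|^p\big)f(t)f(t+hu)\,du\,dt,
\]
where the integrand is read as zero if $t+hu\notin[0,T]$. By \eqref{cov}, for $0<t<T$ the pair $(Z_n(t),Z_n(t+hu))$ converges in law to $\lambda(t)(N,N_u)$. Its moments of all orders are bounded, so the integrand converges boundedly to $\kappa^{2p}f^{p+2}(t)\Cov(|N|^p,|N_u|^p)$. Thus $\Var\Lambda_n(Z_n)\to\sigma^2(p)$.

\emph{Normality.} Cut $[0,T]$ into consecutive intervals $B_j$ of length $3ah$, the last one possibly shorter. Then $\Lambda_n(Z_n)-E\Lambda_n(Z_n)$ is the sum of the $O(1/h)$ variables
\[
\eta_j=h^{-1/2}\int_{B_j}\big(|Z_n|^p-E|Z_n|^p\big)f\,dt .
\]
They are $1$-dependent, and $E\eta_j^4\leq Ch^2$ by Minkowski's inequality. Let $J=\lceil h^{-1/4}\rceil$. The $\eta_j$ whose index is a multiple of $J$ are independent, so their sum has variance $O(1/J)$ and may be dropped. The others form $O(1/(Jh))$ independent runs, and the sum over each run has fourth moment $O(J^4h^2)$. These fourth moments add up to $O(J^3h)=o(1)$. By Lyapunov's theorem, $\Lambda_n(Z_n)\stackrel{D}{\longrightarrow}N(0,\sigma^2(p))$.

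\emph{The shift.} For fixed real $z$ write
\[
\Delta_n(z)=\Lambda_n(Z_n-h^{1/2}z\phi_n)-\Lambda_n(Z_n)=\int_0^T\delta_n(t)f(t)\,dt,
\]
where $\delta_n=h^{-1/2}\big(|Z_n-h^{1/2}z\phi_n|^p-|Z_n|^p\big)$. We have $|\delta_n|\leq C(1+|Z_n|^{p-1})$, with $C$ depending on $z$. Moreover $\delta_n(s)$ and $\delta_n(t)$ are independent for $|s-t|>2ah$. Hence $\Var\Delta_n(z)=O(h)$.

The function $M(x)=E|N+x|^p$ is smooth and even, so $M'(0)=0$. If $f(t)>0$, then $\lambda_n(t)\to\lambda(t)>0$, and therefore
\[
E\delta_n(t)=h^{-1/2}\lambda_n^p(t)\Big\{M\Big(\frac{h^{1/2}z\phi_n(t)}{\lambda_n(t)}\Big)-M(0)\Big\}\longrightarrow0 .
\]
By bounded convergence $E\Delta_n(z)\to0$. Thus $\Delta_n(z)=o_p(1)$ for each $z$.

Finally, $\Delta_n$ is convex and $\Delta_n(0)=0$, so that $-\Delta_n(z)\leq\Delta_n(-z)$. For every $A>0$ it follows that
\[
\sup_{|z|\leq A}|\Delta_n(z)|\leq\max\{\Delta_n(A),\Delta_n(-A)\}=o_p(1).
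\]
As $\zeta_n=O_p(1)$, we conclude that $\Delta_n(\zeta_n)=o_p(1)$, which proves the lemma.
\end{proof}

\end{document}
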